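# PERSISTENT LOSS OF LIPSCHITZ CONTINUITY IN CONVEX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant control problem is constructed with controllable linear dynamics, strongly convex quadratic control cost, convex quadratic state constraints and one control bound. It satisfies the Slater condition, yet its optimal control is not Hölder continuous with any exponent greater than 1/2. Near the singular time, one component of every optimal state constraint multiplier is absolutely continuous but satisfies no Hölder condition. With the dynamics, the constraints and the control cost held fixed, these properties hold for all initial states in an open set and for all convex perturbations of the state cost that are locally small in $C^2$. Thus the Lipschitz regularity known under independence conditions cannot be recovered by taking algebraic, time-invariant data with a generic initial state and state cost. The exponent 1/2 is exact.

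## 1. Introduction

This paper concerns the regularity of the primal and dual solutions of

$$
\begin{aligned}
&\inf\ c(x,u)=\int_0^1h(x(t),u(t),t)\,dt\\
&\text{subject to }\ \dot x=Ax+Bu,\quad x(0)=x_0,\quad K_c(u(t))\le0,\quad K_s(x(t))\le0,
\end{aligned}\tag{P}
$$

where $u\in L^\infty$ and $h(\cdot,\cdot,t)$, $K_c$, $K_s$ are convex. Under the Slater condition, Hager and Mitter [1] proved that the Lagrange dual has a solution $(p,w,v)$ with $p,v$ of bounded variation and $w\in L^1$. They asked whether these spaces can be made smaller. They also announced that the optimal control and the multipliers are Lipschitz continuous when the constraints satisfy an independence condition; see [2], [3]. Later work weakened this condition to positive linear independence [4], adapted it to constraints of higher order [5], and obtained Hölder estimates under related qualifications [6], [7].

One might hope to dispense with such conditions in either of two ways.

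The first is to restrict the data, for example to time-invariant polynomials of degree two. The non-Lipschitz optimal control of Shvartsman and Vinter [6] comes from a control set that moves in a merely Lipschitz fashion, so it does not exclude this.

The second is to ask for regularity only for generic data. In finite dimensions this works. Solutions of parametric quadratic programs need not be Lipschitz under the Slater condition [8], but a convex semialgebraic program with a fixed compact feasible set is nondegenerate for almost every linear cost [9].

It is shown here that the two restrictions fail even when combined. For one fixed system with quadratic constraints, the Hölder exponent of the optimal control is exactly 1/2 throughout an open set of initial states and state costs.

The closest examples appear to be the following. Robbins [10] found infinitely many junctions in a time-invariant linear-quadratic problem, but there the control is Lipschitz. Fuller's phenomenon is stable [11], but it concerns Hamiltonians that are affine in the control. A minimizer whose control has exact exponent 1/2 was recently found for a nonlinear polynomial system with particular endpoints [12]. I know of no earlier persistent non-Lipschitz example with linear dynamics, smooth convex data, strong convexity in the control and a Slater point.

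Section 2 states the result and defines the example. In §3, extremals are built in which the trajectory meets a constraint infinitely often, along arcs of exponentially small length. Section 4 proves that the solution of every nearby problem merges exactly with one of these extremals. Two borrowed devices are used: exact penalization [13], and the quadratic growth argument for obstacle problems [14]. Technical lemmas are collected in the Appendix.

*Notation.* The Euclidean norm and inner product are $|\cdot|$ and $(\cdot,\cdot)$, and $\mathbb C$ is identified with $R^2$. Differential equations are understood in the sense of distributions, and an absolutely continuous measure is identified with its density. The class $\mathcal G$ consists of the $C^2$ functions $g(x,t)$ that are convex in $x$. For $g\in\mathcal G$, $\|g\|$ is the $C^2$ norm of $g$ on $\{|x|\le1\}$ times the time interval.

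## 2. The example

The hypotheses of [1] take the following form for constant $A$ and $B$.

**(C)** $h$, $K_c$, $K_s$ are continuous, and convex in $(x,u)$.

**(SL)** Some continuous control and its trajectory satisfy every inequality constraint strictly on $[0,1]$.

The dual problem is to maximize, over $p$, $w\ge0$ and nondecreasing $v$, the infimum in $(x,u)$, with $x(0)=x_0$, of

$$c(x,u)+\int_0^1\{(p,\dot x-Ax-Bu)+(w,K_c(u))\}\,dt+\int_0^1(K_s(x),dv).$$

By [1, Theorem 1], if (C) and (SL) hold and (P) has a solution, then dual solutions exist. For each of them the primal solution attains this infimum, and complementary slackness holds.

Throughout, the cost has the form

$$h(x,u,t)=\tfrac12|u|^2+\ell(x,u)+g(x,t),\qquad \ell\text{ linear},\quad g\in\mathcal G.\tag{1}$$

The first statement only marks the limit of what an example can achieve. Its proof is a routine use of difference quotients and is given in the Appendix.

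**PROPOSITION 1.** *Suppose $A,B$ are constant, $h$ has the form (1), $K_s\in C^1$, and (C), (SL) hold. Then (P) has a unique solution, and $\dot u\in L^2$. In particular, $u$ is Hölder continuous with exponent $1/2$.*

**THEOREM 1.** *There exist a constant controllable pair $(A,B)$ with 15 states and 10 controls, a map $K_s:R^{15}\to R^{15}$ whose components are convex polynomials of degree at most two, a scalar affine function $K_c$, a linear function $\ell$, a nonempty open set $\Omega\subset R^{15}$, and constants $\gamma,\kappa>0$ with the following property.*

*For every $x_0\in\Omega$ and every $g\in\mathcal G$ with $\|g\|<\gamma$, problem (P) with the cost (1) satisfies (C) and (SL). Moreover, there are times $t_n\to t_*\in(0,1)$ and positive numbers $\delta_n\to0$ such that:*

*(i) the optimal control satisfies*

$$|u(t_n+\delta_n)-u(t_n)|\ge\kappa\,\delta_n^{1/2}\,(\log1/\delta_n)^{-3/4};$$

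*(ii) for every dual solution, the last component $v_{15}$ of $v$ is absolutely continuous near $t_*$, and*

$$v_{15}(t_n+\delta_n)-v_{15}(t_n)\ge\kappa\,(\log1/\delta_n)^{-1/2}.$$

Thus $\dot u$ belongs to $L^2$ but to no $L^q$ with $q>2$. Near $t_*$, $\dot v_{15}$ belongs to $L^1$ but to no $L^q$ with $q>1$. The admissible $g$ include all convex quadratic polynomials in $x$ with small coefficients, so time-invariant, strictly convex quadratic costs are covered. No stability is asserted under changes of the dynamics, the constraints or the control cost.

The system is a collection of integrators. Its state is

$$x=(s,\ a_1,a_2,\ y,\ \eta,\ W,\ \xi,\dot\xi,\ z),\qquad y=(y_1,y_2,y_3)\in R\times\mathbb C\times R,\quad \eta=\dot y,$$

and its control is $u=(\dot s,\dot a_1,\dot a_2,\dot\eta,\dot W,\ddot\xi,\dot z)$. Put $\zeta=(a_1,a_2,\eta)\in R^6$ and $\omega=\pi/\log2$. Define $Q=(Q_0,\dots,Q_6)$ by

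$$
\begin{gathered}
Q_0=s^2+|\zeta|^2-W,\qquad Q_1=a_1-s^2,\qquad Q_2=a_2-sa_1,\\
Q_3=s\eta_1-4y_1,\qquad Q_4+iQ_5=s\eta_2-(4+i\omega)y_2,\qquad Q_6=a_2\eta_3-2y_3 .
\end{gathered}
$$

With the abbreviations $\psi=y_1+\operatorname{Re}y_2$ and $e=y_3-z$, the state constraints are

$$Q_0\pm Q_k\le0\quad(1\le k\le6),\tag{2}$$

$$\xi\ge0,\qquad z\ge0,\tag{3}$$

$$\psi+e^2-\xi\le0.\tag{4}$$

For $k\ge1$, the quadratic part of $Q_k$ is, up to sign, a product of two coordinates of $(s,\zeta)$. Hence the functions in (2) are convex. Constraint (4) is the one with multiplier $v_{15}$.

The constraints (2) will enforce $Q=0$. This makes $\psi$ oscillate infinitely often as $s\to0$, and makes $y_3$ vanish to infinite order. Each peak of $\psi$ then activates (4).

Until the last step of the proof, $\dot s=1$ is prescribed and $u$ denotes the other nine controls. The auxiliary problem is

$$
\inf\ \int_{-T_0}^{T}\{\tfrac12|u|^2+\Lambda W+72\xi+z+g(x,t)\}\,dt+(d,x(T))
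\quad\text{subject to (2)–(4)},\ \ x(-T_0)=x_0.\tag{P$'$}
$$

The constants $T$, $T_0$, $\Lambda$ and the vector $d$ are chosen below.

The following multiplier rule [15, §8.3] is used. Let a convex functional attain its minimum over a convex set, subject to convex inequalities with values in the continuous functions. Suppose some point of the set satisfies the inequalities with a margin $\epsilon>0$. Then there are nonnegative measures, carried by the active sets, such that the solution minimizes the Lagrangian over the convex set. Their total mass is at most the excess cost of that point divided by $\epsilon$.

Denote the measures for (2), (3), (4) by $\rho_k^\pm$, by $\nu_1,\nu_2$, and by $\mu$. Set

$$\sigma_0=\sum_k(\rho_k^++\rho_k^-),\qquad \sigma_k=\rho_k^+-\rho_k^-\quad(1\le k\le 6).$$

A function $\sigma$ arises in this way from nonnegative densities exactly when it takes its values in the cone

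$$\Gamma=\{\sigma\in R^7:|\sigma_1|+\dots+|\sigma_6|\le\sigma_0\}.$$

Also write

$$\theta=(\sigma_3,\ \sigma_4+i\sigma_5,\ \sigma_6),\quad b=(s,s,a_2),\quad\lambda=(4,\ 4+i\omega,\ 2),\quad F=(\mu,\mu,2e\mu).$$

The Euler equations of the Lagrangian are

$$\xi^{(4)}+f_1=\nu_1+\mu,\qquad f_1=72+g_\xi-\tfrac d{dt}g_{\dot\xi},\tag{5}$$

$$\ddot z=f_2-\nu_2-2e\mu,\qquad f_2=1+g_z,\tag{6}$$

$$\ddot W=\Lambda+g_W-\sigma_0,\tag{7}$$

$$\ddot a_1=g_{a_1}+2a_1\sigma_0+\sigma_1-s\sigma_2,\qquad \ddot a_2=g_{a_2}+2a_2\sigma_0+\sigma_2+\eta_3\sigma_6,\tag{8}$$

$$\ddot\eta_j=g_{\eta_j}+2\eta_j\sigma_0+b_j\theta_j+P_j,\qquad \dot P_j=\bar\lambda_j\theta_j-g_{y_j}-F_j\qquad(j=1,2,3).\tag{9}$$

The first equation in (9) defines $P_j$.

A feasible trajectory on an interval is called an *extremal* if (5)–(9) hold in the interior, with finite nonnegative measures carried by the active sets. The Lagrangian is convex, and strictly convex in $u$. Therefore an extremal is the unique minimizer of the integral cost among feasible trajectories with the same two end states.

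## 3. Extremals near the singular time

Let $Y_1=t^4$, $Y_2=|t|^{4+i\omega}$ and $Y_3=\exp(-1/t^2)$. On an interval not containing $0$, the trajectories with $s=t$ and $Q=0$ are given by

$$a_1=t^2,\quad a_2=t^3,\quad y_j=c_jY_j,\quad W=t^2+|\zeta|^2,\qquad c\in R\times\mathbb C\times R.\tag{10}$$

For $r=4^{-n}$, call $I_r=[r/2,2r]$ and $-I_r$ *cells*. Since $r^{i\omega}=1$, on either cell

$$\psi(t)=r^4\Psi(|t|/r),\qquad \Psi(\tau)=\tau^4\{c_1+\operatorname{Re}(c_2\tau^{i\omega})\}.$$

The limiting shape of $\xi$ in a cell is a multiple of the Peano kernel of Simpson's rule,

$$X_0(\tau)=(\tfrac14-|\tau-1|)_+^3\,(\tfrac14+3|\tau-1|).$$

It is of class $C^2$, with $X_0(1)=4^{-4}$, $X_0'(1)=0$ and

$$X_0^{(4)}+72=6\delta_{3/4}+24\delta_1+6\delta_{5/4}+72\cdot\mathbf 1_{\{|\tau-1|>1/4\}},\tag{11}$$

where $\delta_\tau$ here denotes a unit mass at $\tau$. By (11) and strict convexity, $X_0$ is the unique minimizer of

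$$J(X)=\int_{1/2}^2\{\tfrac12(X'')^2+72X\}\,d\tau$$

over $X\in H_0^2(\frac12,2)$ with $X\ge0$ and $X(1)\ge4^{-4}$.

Take $c^0=(4^{-4}-M_0,\ M_0+4^{-3}i/\omega,\ 1)$. The corresponding profile is

$$\Psi_0(\tau)=\tau^4\{4^{-4}-4^{-3}\omega^{-1}\sin(\omega\log\tau)-M_0(1-\cos(\omega\log\tau))\}.$$

It has the same value and slope as $X_0$ at $\tau=1$. On $[\frac12,2]$, the function $1-\cos(\omega\log\tau)$ is bounded below by a positive multiple of $(\tau-1)^2$. Hence $M_0$ can be fixed so large that

$$X_0(\tau)-\Psi_0(\tau)\ge2(\tau-1)^2\qquad(\tfrac12\le\tau\le2).\tag{12}$$

**LEMMA 1.** *There exists $\gamma_0>0$ such that the following holds whenever $r=4^{-n}$, $|c-c^0|$ and $\|g\|$ are at most $\gamma_0$. On the cell $I=\pm I_r$, let $s=t$ and let (10) hold. Then there are $\xi,z$ satisfying (3), (4), and finite nonnegative measures $\nu_1,\nu_2,\mu$ carried by the active sets and satisfying (5), (6), such that:*

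*(i) near the ends of $I$, $\xi=z=0$ and (4) is inactive; also $\xi>0$ wherever (4) is active;*

*(ii) $23r\le\mu(I)\le25r$, $|\xi^{(3)}|\le220r$, and $|e|+|\dot e|+|\dot z|\le r^{10}$;*

*(iii) $\mu$ is absolutely continuous and is supported in an open interval of length $\delta\le\exp(-1/(4r^2))$, across which $\dot z$ decreases by at least $2r^{3/2}\delta^{1/2}$.*

*Proof.* By reflection it is enough to treat $I=I_r$. It suffices to show that the conclusions hold eventually along any sequence on which $r$, $|c-c^0|$ and $\|g\|$ tend to zero.

Let $\tilde g(\xi,\dot\xi,z,t)$ be $g$ with $s=t$ and (10) inserted, minus its value at $\xi=\dot\xi=z=0$. Define $(\xi,z)$ as the minimizer of

$$\int_I\{\tfrac12\ddot\xi^2+\tfrac12\dot z^2+72\xi+z+\tilde g\}\,dt\tag{13}$$

over $H_0^2(I)\times H_0^1(I)$, subject to (3) and (4). Write $\xi(t)=r^4X(t/r)$.

(a) *The minimizer exists, and $X\to X_0$ in $C^1$.* Let $\chi\ge0$ be smooth and compactly supported in $(\frac12,2)$, with $\chi(1)=1$. For fixed $\epsilon>0$, the pair $X=X_0+\epsilon\chi$, $z=0$ eventually satisfies (4) strictly, by (12). Expand $\tilde g$ at zero and integrate the term linear in $\dot\xi$ by parts. This shows that the pair has cost $r^5\{J(X_0+\epsilon\chi)+o(1)\}$.

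For any admissible pair, convexity and the same integration by parts give

$$\int_I\tilde g\ge-C\|g\|\int_I(\xi+z).$$

So (13) is coercive and has a minimizer. Since $\epsilon$ is arbitrary, the minimizer satisfies

$$\limsup J(X)\le J(X_0),\qquad\int_I\dot z^2=O(r^5).$$

Every weak limit of $X$ is nonnegative and is at least $4^{-4}$ at $\tau=1$, so it equals $X_0$. Thus $X\to X_0$ in $C^1$, and $z=O(r^3)$.

It follows that $r^{-4}(\xi-\psi-e^2)\to X_0-\Psi_0$ uniformly in $\tau$. By (12), the active set of (4) shrinks to $\tau=1$, near which $X>0$.

(b) *The multipliers.* Apply the multiplier rule to (4), keeping (3) in the underlying convex set. This gives $\mu$. The distributions $\nu_1,\nu_2$ defined by (5), (6) are then nonnegative, and they vanish on $\{\xi>0\}$ and $\{z>0\}$, respectively. Furthermore $f_2\to1$ uniformly, and

$$|f_1-72|\le C\|g\|(1+|\ddot\xi|+|\dot z|).\tag{14}$$

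Hence $f_1(r\tau)\to72$ in $L^2(\frac12,2)$. Test (5) with a fixed cutoff function of $\tau$ supported near $1$, and compare with (11). This gives $\mu(I)/r\to24$.

Put $E=\int|e|\,d\mu$. On a component of $\{z>0\}$ one has $\ddot z\ge-2|e|\mu$. The one-sided derivative of $z$ is nonnegative at the left end of the component and nonpositive at the right end. Therefore

$$|\dot z|\le2E\quad\text{a.e. on }I.\tag{15}$$

Consequently $z\le3rE$, and so $E\le25r(\max_I y_3+3rE)$. For small $r$ this gives $E\le50r\max_Iy_3$. Since $y_3$ and its derivatives are exponentially small, the last estimate in (ii) follows.

(c) *Behavior near the ends.* The function $X$ has a zero in each of $(0.6,0.7)$ and $(1.3,1.4)$. Otherwise $X^{(4)}=-f_1$ on one of these intervals along a subsequence, and the limit would give $0=-72$.

The function $Z(\tau)=r^{-2}z(r\tau)$ also has a zero in each interval. Indeed $Z\to0$ uniformly, whereas without a zero one would have $Z''=f_2\to1$ there.

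By (14) and Lemma A.1, $\xi$ and $z$ vanish between these zeros and the ends of $I$. This proves (i), and shows that $\nu_1,\nu_2$ are finite.

Integration of (5) now gives $(\nu_1+\mu)(I)=\int_If_1$. Thus $|\xi^{(3)}|\le2\int_I|f_1|\le220r$, which completes (ii). In particular, $X\to X_0$ in $C^2$.

(d) *Concentration of $\mu$.* Let $[\alpha,\beta]$ be the convex hull of the support of $\mu$, and let $\bar e=\max_{[\alpha,\beta]}|e|$. The slack $S=\xi-\psi-e^2$ is nonnegative and vanishes at $\alpha$ and $\beta$. Its derivative is

$$\dot S=D+2e\dot z,\qquad D=\dot\xi-\dot\psi-2e\dot y_3.$$

By (12), $(X_0-\Psi_0)''(1)\ge4$. Together with (ii) and the $C^2$ convergence, this gives $\dot D\ge3r^2$ on $[\alpha,\beta]$.

Now $\dot S(\alpha+)\ge0\ge\dot S(\beta-)$, and $|\dot z|\le50r\bar e$ by (15). Hence

$$3r^2(\beta-\alpha)\le D(\beta)-D(\alpha)\le200\,r\bar e^{\,2}.\tag{16}$$

By (16) and (ii), the oscillation of $e$ on $[\alpha,\beta]$ is at most $\bar e/2$.

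The function $e$ is positive somewhere on the support of $\mu$. If it were not, $z$ would be strictly convex on each component of $\{z>0\}$. That forces $z\equiv0$, and then $e=y_3>0$, a contradiction. It follows that

$$0<\bar e/2\le e\le\bar e\le\max_Iy_3\quad\text{on }[\alpha,\beta].$$

Set $\delta=100\bar e^{\,2}/r$. Since $\max_Iy_3\le2\exp(-1/(4r^2))$, the stated bound on $\delta$ holds for small $r$. By (16), $[\alpha,\beta]$ lies in an open interval of length $\delta$. By (6), the decrease of $\dot z$ across this interval is at least

$$2\int e\,d\mu-2\delta\ \ge\ 23r\bar e-2\delta\ \ge\ 20r\bar e\ =\ 2r^{3/2}\delta^{1/2}.$$

(e) *Absolute continuity.* Near $[\alpha,\beta]$ one has $e>0$, so (6) gives $\ddot S\le C-4e^2\mu$. If $t_0$ is in the support of $\mu$ and $\epsilon$ is small, then

$$0\le S(t_0+\epsilon)+S(t_0-\epsilon)\le C\epsilon^2-4\int(\epsilon-|t-t_0|)_+\,e^2\,d\mu .$$

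So $\mu$ has finite upper density at every point, and hence no singular part. $\square$

The density of $\mu$ is unbounded as $r\to0$. The next lemma shows that the constraints (2) nevertheless absorb its effect on $y$ with bounded multipliers.

**LEMMA 2.** *Let $T=2\cdot4^{-n_0}$ with $n_0$ sufficiently large, let $\Lambda=1/T$, and let $T'$ be $T$ or $T/4$. Suppose $|c^\pm-c^0|\le\gamma_0$, and $\|g\|\le\gamma_0$ on $[-T',T']$. Take $s=t$, use (10) with $c=c^\pm$ for $\pm t>0$, and take $\xi,z$ from Lemma 1 in each cell. The result is an extremal on $[-T',T']$, and*

$$\sigma_0=1/T+O(1),\qquad\sigma_k=O(1)\quad(1\le k\le6),\tag{17}$$

*with constants independent of $T$.*

*Proof.* By Lemma 1(i), equations (5), (6) hold across the cell boundaries. By Lemma 1(ii), $\xi$ and its first three derivatives, as well as $z$ and $\dot z$, tend to zero at $t=0$. The measures have mass $O(r)$ in each cell. Hence (5), (6) hold across $t=0$, with no atoms there. All controls are bounded independently of $T$.

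Define $\sigma_0$ by (7). Then $\sigma_0=1/T+O(1)$ and $\dot\sigma_0=O(1)$. Elimination of $P_j$ turns (9) into

$$\tfrac d{dt}(b_j\theta_j)+\bar\lambda_j\theta_j=H_j+F_j,\qquad H_j=y_j^{(4)}-\tfrac d{dt}(g_{\eta_j}+2\eta_j\sigma_0)+g_{y_j}.\tag{18}$$

Each $y_j$ is $C^3$ with bounded fourth derivative, and $\dot\eta=O(T^2)$. Thus $H_j=O(1)$.

Since $b=(t,t,t^3)$ and $b_j\dot Y_j=\lambda_jY_j$, a solution of (18) for $t\ne0$ is

$$\theta_j(t)=\frac1{b_j(t)\bar Y_j(t)}\int_0^t\bar Y_j\,(H_j\,dt'+dF_j).$$

Both $|b_j|$ and $|Y_j|$ increase with $|t|$, so

$$\Big|\int_0^t|Y_j|\,dt'\Big|\le\frac{|b_j(t)Y_j(t)|}{\operatorname{Re}\lambda_j}.$$

By Lemma 1(ii), the variation of $F_j$ between $0$ and $t$ is $O(|b_j(t)|)$. Therefore $\theta_j=O(1)$. In particular $b_j\theta_j\to0$ at $t=0$, so (18) holds across $0$.

Finally, (8) defines $\sigma_2$ and then $\sigma_1$, and both are $O(1)$. For small $T$, (17) places $\sigma$ in the interior of $\Gamma$. All the constraints (2) are active, so the trajectory is an extremal. $\square$

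## 4. Persistence of the singularity

First, one of these extremals is made part of the solution of a problem with a Slater point.

**LEMMA 3.** *For $T$ as in Lemma 2 and sufficiently small, there exist $T_0>T$, a vector $d$ and an initial state $x_0^0$ with the following properties. Problem (P′) with $g=0$ has a strictly feasible trajectory. Its solution $x^0$ satisfies $|x^0|<1$, and agrees on $[-T,T]$ with the extremal of Lemma 2 for $c^\pm=c^0$.*

*Proof.* Continue that extremal to the left of $-T$ by solving (5)–(9) with all measures equal to zero, except for an atom of mass 6 in $\nu_1$ at $-T$. With $\tau=-T-t>0$, this gives

$$\xi=\tau^3-3\tau^4,\qquad z=\tau^2/2.$$

The quantities $\dot W$, $\dot\zeta$ and $P$ are continuous at $-T$. By (17), on passing to the left of $-T$, $\ddot W$ increases by $1/T+O(1)$, while $\ddot\zeta$ changes by $O(1)$. So each function $Q_0\pm Q_k$ vanishes with its first derivative at $-T$, and has left second derivative $-1/T+O(1)<0$. Constraint (4) is inactive at $-T$.

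Hence, for $T_0$ close to $T$, every constraint is strict on $[-T_0,-T)$. Call the extended extremal $x^0$, and put $x_0^0=x^0(-T_0)$. For small $T$ and $T_0-T$, one has $|x^0|<1$ and $|e|<\frac14$.

Integration by parts reduces the first variation of the integral Lagrangian to a linear function of the variation of $x(T)$. Choose $d$ to cancel it. Then $x^0$ solves (P′).

Let $0\le\chi\le1$ be smooth, zero near $-T_0$, and equal to one on $[-T,T]$. Add $\epsilon\chi$ to each of $W$, $\xi$ and $z$. Because $|e|<\frac14$, the result is strictly feasible for small $\epsilon>0$. $\square$

From now on $T$, $T_0$, $\Lambda$ and $d$ are fixed.

**LEMMA 4.** *If $|x_0-x_0^0|$ and $\|g\|$ are sufficiently small, then (P′) has a unique solution, and its multipliers are uniformly bounded in mass. The solution satisfies $Q=0$ and $\xi=z=0$ on fixed neighborhoods of $t=\pm T/4$. It tends uniformly to $x^0$ as $x_0\to x_0^0$ and $\|g\|\to0$.*

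*Proof.* Consider any sequence of data with $x_0\to x_0^0$ and $\|g\|\to0$.

(a) *The states converge.* Let $u^0$ be the control of $x^0$, and let $\bar u$ be the strictly feasible control of Lemma 3. Then $\bar u$ remains strictly feasible with a uniform margin. For each fixed $\epsilon\in(0,1)$, the control $(1-\epsilon)u^0+\epsilon\bar u$ is eventually feasible.

By convexity, $g(x,t)\ge-C\|g\|(1+|x|)$ for all $x$. Hence unique optimal controls exist and are bounded in $L^2$. Every weak limit is feasible and optimal for the problem of Lemma 3. So $x\to x^0$ uniformly.

The multiplier rule bounds the masses of the measures. Stationarity of the Lagrangian with respect to $u$ then bounds the controls in $L^\infty$.

(b) *The measures $\sigma$ converge weak\* on $(-T,T)$ to the function $\sigma^0$ that Lemma 2 associates with $x^0$.* Any weak\* limit of the multipliers satisfies (5)–(9) along $x^0$ and is carried by its active sets. It is enough to show that these conditions determine $\sigma$.

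Equation (7) determines $\sigma_0$. Equation (5) determines $\nu_1+\mu$, which has no atom at $0$. The active sets for $\nu_1$ and $\mu$ meet only at $0$, so $\mu$ is determined.

The difference $\Delta$ of two candidates for $\theta_j$ is therefore a finite measure with $\frac d{dt}(b_j\Delta)+\bar\lambda_j\Delta=0$. On each side of $0$ it is a multiple of $1/(b_j\bar Y_j)$, which is not integrable near $0$. So $\Delta$ is carried by $\{0\}$. Then $b_j\Delta=0$, and the equation gives $\Delta=0$. Finally, (8) determines $\sigma_2$ and $\sigma_1$.

(c) *$Q$ vanishes near $t_0=\pm T/4$.* Let $I$ be a small closed interval centered at $t_0$ on which, for $x^0$, one has $\xi=z=0$ and (4) is inactive. Eventually (4) is inactive on $I$ for $x$ as well.

The matrix $G=\partial Q/\partial(W,\zeta)$ has determinant $\pm s^3a_2$. Thus $M=GG^T$ is uniformly positive definite on $I$. Equations (7)–(9) give

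$$\frac{d^2}{dt^2}Q(x(t))=M\sigma+N,$$

where $N$ is a polynomial in $x$, $\dot\zeta$, $P$ and $g_x$.

The variation of $\sigma$ is dominated by a constant times $\sigma_0$, whose limit has no atoms. By (b), indefinite integrals of $\sigma$ with uniformly convergent continuous weights therefore converge uniformly on $I$. By (8) and (9), first $P$ and then $\dot\zeta$ converge uniformly on $I$. Here the constants of integration converge because both sequences converge as distributions.

Since $Q(x^0)=0$, it follows that $\tilde\sigma=-M^{-1}N$ tends uniformly to $\sigma^0$ on $I$. The function $\sigma^0$ is continuous near $t_0$, and $\sigma^*=\sigma^0(t_0)$ is interior to $\Gamma$. After $I$ is shortened, by an amount depending only on $x^0$, the hypotheses of Lemma A.2 eventually hold. Since $Q\to0$ uniformly, $Q=0$ on the middle half of $I$.

(d) *$\xi$ and $z$ vanish there too.* The controls are bounded, so $f_1\to72$ and $f_2\to1$ uniformly. As in step (c) of Lemma 1, each of $\xi$ and $z$ has a zero inside each outer quarter of $I$. Lemma A.1 completes the proof. $\square$

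*Proof of Theorem 1.* Let $x$ solve (P′) for data sufficiently close to $(x_0^0,0)$. The difference $s-t$ is a small constant. Translate time so that $s=t$.

By Lemma 4, near $t=\pm T/4$ the trajectory has $\xi=z=0$ and is of the form (10), with constants $c^\pm$ within $\gamma_0$ of $c^0$. For these constants and the translated $g$, Lemma 2 provides an extremal on $[-T/4,T/4]$ with the same end states as $x$. This extremal is the unique minimizer between those states. Hence $x$ coincides with it on $[-T/4,T/4]$.

Lemma 1 now applies to $x$ in every cell of this interval. It gives $r\ge\frac12(\log1/\delta)^{-1/2}$. Thus there are intervals of lengths $\delta_n\to0$, accumulating at $s=0$, across which $\dot z$ decreases by at least

$$2^{-1/2}\delta_n^{1/2}(\log1/\delta_n)^{-3/4},$$

and on which $\mu$ has mass at least $11(\log1/\delta_n)^{-1/2}$.

It remains to put (P′) in the form (P). Restore the control $u_0=\dot s$, impose $K_c(u)=1-u_0\le0$, and add $\frac12u_0^2+\Lambda_0u_0$ to the integrand. The system is now linear and controllable.

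At the solution just found, the gradient of the Lagrangian with respect to $u_0$ is $1+\Lambda_0+O(1)$. The bound is uniform in $t$ and in the data, by Lemma 4. Fix $\Lambda_0$ so large that this gradient is positive. By convexity, the same trajectory, with $u_0\equiv1$, remains optimal.

To obtain (SL), take $u_0$ slightly larger than $1$ and approximate $\bar u$ in $L^1$ by a continuous control. Up to a constant, the terminal cost equals $\int(d,Ax+Bu)\,dt$, so it can be included in $\ell$. An affine change of time maps $[-T_0,T]$ onto $[0,1]$ and affects only the constants. The optimal control is continuous by Proposition 1, and (i) follows.

Finally, let $(p,w,v)$ be any dual solution. By [1, Theorem 1], the optimal pair minimizes its Lagrangian and complementary slackness holds. Varying $\xi$, together with $\dot\xi$ and $\ddot\xi$, gives (5) for the two relevant components of $dv$. As in step (b) of Lemma 4, this identifies $dv_{15}$ with $\mu$ near $s=0$, up to the change of time. There $\mu$ is a countable sum of absolutely continuous measures. This proves (ii). $\square$

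## Appendix. Vanishing lemmas and the upper bound

**LEMMA A.1.** *On an interval of length at most one, let $\xi\in H^2$ and $z\in H^1$ be nonnegative. Suppose $\xi^{(4)}=-f_1$ on $\{\xi>0\}$ and $\ddot z=f_2$ on $\{z>0\}$, where $f_1,f_2\in L^2$, $f_1\ge70-\frac12|\ddot\xi|$ and $f_2>0$. Then $z$ vanishes between any two of its zeros, and $\xi$ vanishes between any two points at which $\xi=\dot\xi=0$.*

*Proof.* The assertion for $z$ holds because $z$ is convex on each component of $\{z>0\}$.

Suppose a component of $\{\xi>0\}$ lies between two points of the stated kind. Then $\xi=\dot\xi=0$ at both of its ends. Integration by parts and Poincaré's inequality on this component give

$$\int\ddot\xi^2=-\int f_1\xi\le-70\int\xi+\tfrac12\int\ddot\xi^2,$$

which is impossible. $\square$

Write the constraints (2) as $(n_i,Q)\le0$, $1\le i\le12$. The vectors $n_i$ generate $\Gamma$.

**LEMMA A.2.** *Let $I$ be a compact interval, and let $M(t)$ be continuous and symmetric with eigenvalues in $[\alpha,\beta]$, $\alpha>0$. Let $\sigma^*\in\Gamma$ have distance $d_*>0$ from $\partial\Gamma$. Suppose $Q:I\to R^7$ is continuous, $(n_i,Q)\le0$ for all $i$, and*

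$$\ddot Q=M(\sigma-\tilde\sigma),\qquad\sigma=\sum_in_i\rho_i,\qquad|\tilde\sigma-\sigma^*|\le\frac{\alpha d_*}{2\beta},$$

*where $\rho_i$ is a finite nonnegative measure carried by $\{(n_i,Q)=0\}$. If $|\sigma^*|\max|Q|<\alpha d_*^2|I|^2/64$, then $Q=0$ on the middle half of $I$.*

*Proof.* Fix an interior point $t_0$. Let brackets denote integration against $\epsilon^{-2}(\epsilon-|t-t_0|)_+$, so that $[\ddot Q]$ is the second difference quotient of $Q$ at $t_0$.

For small $\epsilon$, $[\rho_i]\ne0$ only if the $i$th constraint is active at $t_0$. In that case $(n_i,[\ddot Q])\le0$. Since the variation of $\sigma$ is at most $\sqrt2\,\sigma_0$, it follows that

$$0\ge([\sigma],[\ddot Q])\ge(\alpha-o(1))\,|[\sigma]|^2-C\,|[\sigma]|\qquad(\epsilon\to0).$$

Thus the upper density of $\sigma_0$ is uniformly bounded at interior points. So each $\rho_i$ has a bounded density in the interior, and $Q\in W^{2,\infty}$.

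Almost everywhere on $\{(n_i,Q)=0\}$ one has $(n_i,\ddot Q)=0$. Hence $(\sigma,Q)=(\sigma,\ddot Q)=0$ a.e.

Put $\Phi=-(\sigma^*,Q)\ge0$. At almost every point where $\Phi>0$, the vector $\sigma(t)$ maximizes the nonzero linear function $(\cdot,Q(t))$ over $\Gamma$. So $\sigma(t)\in\partial\Gamma$ and $|\sigma-\sigma^*|\ge d_*$. At such points

$$\ddot\Phi=(\sigma-\sigma^*,M(\sigma-\tilde\sigma))\ge\alpha|\sigma-\sigma^*|^2-\tfrac12\alpha d_*|\sigma-\sigma^*|\ge\tfrac12\alpha d_*^2.$$

Suppose $\Phi(t_1)>0$ at a point of the middle half of $I$. Move from $t_1$ in a direction in which the derivative of $\Phi$ is nonnegative. Then $\Phi$ keeps increasing, and at distance $|I|/4$ it exceeds $\alpha d_*^2|I|^2/64$. This contradicts the hypothesis.

So $\Phi=0$ on the middle half. Since $\sigma^*$ is interior to $\Gamma$, $Q=0$ there. $\square$

*Proof of Proposition 1.* The cost is coercive and strictly convex on $L^2$, so there is a unique $L^2$ minimizer. The multiplier rule gives

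$$u=\Pi(B^Tp-\ell_u),\qquad dp=(h_x-A^Tp)\,dt+K_s'(x)^Tdv,$$

where $\Pi$ is the projection onto $\{K_c\le0\}$. Thus $p$, $u$ and $\dot x$ have bounded variation, and $u$ solves (P).

Write $\Delta f(t)=f(t+\tau)-f(t)$. Let $0\le\phi\le1$ be smooth with compact support in $(0,1)$, and let $\tau>0$ be small. The constants $C$ below do not depend on $\phi$ or $\tau$.

The projection inequality gives $|\Delta u|^2\le(\Delta p,\Delta\dot x-A\Delta x)$. Also $\int|\Delta p|\,|\Delta x|\le C\tau^2$. By Fubini's theorem,

$$\int\phi|\Delta u|^2\le C\tau^2+\int(V(t),dp(t)),\qquad V(t)=\int_{t-\tau}^t\phi\,\Delta\dot x\,dt'.$$

The bounded part $(h_x-A^Tp)\,dt$ of $dp$ contributes at most $C\tau\int|\Delta\dot x|\le C\tau^2$. For the other part, write

$$V(t)=\phi(t)\{x(t+\tau)-2x(t)+x(t-\tau)\}+V_1(t),\qquad|V_1(t)|\le\tau\max|\dot\phi|\int_{t-\tau}^t|\Delta\dot x|.$$

If a component $K$ of $K_s$ is active at $t$, convexity gives

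$$K'(x(t))\,(x(t\pm\tau)-x(t))\le K(x(t\pm\tau))\le0.$$

So the first term of $V$ makes a nonpositive contribution.

The remainder $V_1$ is supported within distance $\tau$ of the support of $\phi$, and is $O(\tau^2)$ for fixed $\phi$. This proves that $u\in H^1_{\rm loc}(0,1)$. Then $\dot x$ is continuous on $(0,1)$, so $V_1=o(\tau^2)$ uniformly. Divide by $\tau^2$ and let $\tau\to0$ to obtain $\int\phi|\dot u|^2\le C$. Since $C$ does not depend on $\phi$, $\dot u\in L^2(0,1)$. $\square$

## REFERENCES

[1] W. W. HAGER AND S. K. MITTER, *Lagrange duality theory for convex control problems*, SIAM J. Control Optim., 14 (1976), pp. 843–856.

[2] W. W. HAGER, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), pp. 321–338.

[3] A. L. DONTCHEV AND W. W. HAGER, *A new approach to Lipschitz continuity in state constrained optimal control*, Systems Control Lett., 35 (1998), pp. 137–143.

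[4] G. N. GALBRAITH AND R. B. VINTER, *Lipschitz continuity of optimal controls for state constrained problems*, SIAM J. Control Optim., 42 (2003), pp. 1727–1744.

[5] J. F. BONNANS, *Lipschitz solutions of optimal control problems with state constraints of arbitrary order*, Ann. Acad. Rom. Sci. Ser. Math. Appl., 2 (2010), pp. 78–98.

[6] I. A. SHVARTSMAN AND R. B. VINTER, *Regularity properties of optimal controls for problems with time-varying state and control constraints*, Nonlinear Anal., 65 (2006), pp. 448–474.

[7] P. BETTIOL AND H. FRANKOWSKA, *Hölder continuity of adjoint states and optimal controls for state constrained problems*, Appl. Math. Optim., 57 (2008), pp. 125–147.

[8] S. M. ROBINSON, *Generalized equations and their solutions, Part II: Applications to nonlinear programming*, Math. Programming Stud., 19 (1982), pp. 200–221.

[9] J. BOLTE, A. DANIILIDIS AND A. S. LEWIS, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res., 36 (2011), pp. 55–70.

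[10] H. ROBBINS, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., 31 (1980), pp. 85–99.

[11] I. A. K. KUPKA, *The ubiquity of Fuller's phenomenon*, in Nonlinear Controllability and Optimal Control, Marcel Dekker, New York, 1990, pp. 313–350.

[12] N. CAVALLUCCI, E. LE DONNE AND S. NICOLUSSI GOLO, *Carnot geodesics with Hölder controls*, arXiv:2610.38481, 2026.

[13] W. I. ZANGWILL, *Non-linear programming via penalty functions*, Management Sci., 13 (1967), pp. 344–358.

[14] L. A. CAFFARELLI, *The obstacle problem revisited*, J. Fourier Anal. Appl., 4 (1998), pp. 383–402.

[15] D. G. LUENBERGER, *Optimization by Vector Space Methods*, John Wiley, New York, 1969.
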